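# Regularized Tree Isotonic Regression in Near-Linear Time for a Uniform Penalty

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give a near-linear time algorithm for regularized $L_1$ isotonic regression on trees. In this problem, scores may not decrease from parent to child, and every increase costs the same penalty. Chakrabarti, Kumar, and Punera solved it on $n$ nodes in $O(n^2\log n)$ time and $O(n^2)$ space. Our algorithm is exact and deterministic, and takes $O(n\log^3 n)$ time and $O(n\log^2 n)$ space. It rests on a linear bound on the size of each subtree's cost function, and on a dominance rule that discards most places where a score could increase. The method also gives $O(n^{3/2}\log^2 n)$ time for unweighted nodes with arbitrary penalties, and $n^{1+o(1)}$ time for arbitrary positive node weights with a uniform penalty. All bounds count arithmetic operations and comparisons.

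**Categories and Subject Descriptors**

F.2.2 [**Analysis of Algorithms and Problem Complexity**]: Nonnumerical Algorithms and Problems

**General Terms**

Algorithms, Theory

**Keywords**

Isotonic regression, tree segmentation, dynamic programming, lower envelopes

## 1. INTRODUCTION

Scores attached to the nodes of a hierarchy are often noisy versions of a quantity that grows from the root to the leaves. Isotonic regression restores this order, and a charge for every change of value makes the result a segmentation as well. Chakrabarti, Kumar, and Punera [4] introduced this regularized problem on trees in order to detect templates in webpages. Their main theorem is that a dynamic program solves it exactly under the $L_1$ distance. The program tabulates a cost for every node and every candidate score, so its time and space are at least quadratic.

A natural remedy is to keep each node's costs as a piecewise linear function and to update the function while moving up the tree. This runs into two obstacles. First, the penalty makes the functions non-convex, so the usual priority queue methods do not apply. Second, a single node can alter the function in many separate places, so even a small function can be expensive to maintain.

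In this paper we avoid computing most of these functions at all.

**Main contributions.** Our first contribution is an exact $O(n\log^3 n)$ time algorithm for the problem of [4]. We cut the tree into paths and compute a cost function only at the top of each path. Within a path we recurse on the range of scores. In a range containing $m$ breakpoints, at most $m$ nodes of the path need to be considered as places for an increase.

Our second contribution is to extend the method to node weights and node-specific penalties. Both are used in the system built in [4], where the weights are integers whose sum is at most the size of the page's DOM tree. Table 1 lists our bounds. The last is $n^{1+o(1)}$ whenever $\kappa=n^{o(1)}$. We claim no improvement when arbitrary real weights and arbitrary penalties occur together.

| Weights | Penalties | Time | Theorem |
|---|---|---|---|
| all 1 | uniform | $O(n\log^3 n)$ | 8 |
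| positive integers with sum $W$ | $\kappa$ distinct values | $O(\kappa W\log^3 W)$ | 8 |
| positive integers with sum $W$ | arbitrary | $O(W^{3/2}\log^2 W)$ | 10 |
| positive reals | $\kappa$ distinct values | $n\,2^{O(\sqrt{\log n\,\log(2\kappa\log n)})}$ | 12 |

**Table 1: Running times for an exact solution. Penalties are nonnegative throughout.**

## 2. RELATED WORK

Our work draws on isotonic regression, on fitting with jump penalties, and on geometric data structures.

**Isotonic regression.** Without penalties, Angelov et al. [1] solved the $L_1$ problem on trees in $O(n^2\log n)$ time, and Stout [14] reduced this to $O(n\log n)$. Rote [11] gave a simple $O(n\log n)$ dynamic program for paths. These methods depend on convexity. For the regularized problem, the closest work is [4], whose recurrence is our starting point. Using running minima in place of its heap gives $O(n^2)$ time. We know of no published subquadratic algorithm for trees.

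**Jump penalties.** Hardwick and Stout [7] gave fast algorithms for $L_2$ isotonic regression on a path with a prescribed number of steps. They also showed that under $L_1$ the optimal steps need not be unions of the pieces of the unrestricted regression. Hocking et al. [8] represent the costs on a path as piecewise functions, with a worst-case bound that is quadratic. Weinmann et al. [15] solve the $L_1$ problem on a path, without order constraints, in $O(n^2)$ time. Kolmogorov et al. [9] pass piecewise linear functions along trees, and obtain $O(n^2)$ time for total variation with non-convex losses. Boneh et al. [3] maintain a piecewise linear function in polylogarithmic amortized time under operations that correspond to the case of zero penalty.

**Data structures.** Heavy paths, and the telescoping analysis of weighted trees along them, are due to Sleator and Tarjan [13]. Our recursion has the form of multidimensional divide-and-conquer [2]. Section 5.1 adapts the hull tree of Overmars and van Leeuwen [10], storing only bridges as in [5]. Adding linear functions lazily to such a tree is folklore; see [12] for related structured updates. Section 5.2 uses the weighted trees of Gilbert and Moore [6]. We prove the versions of these tools that we need.

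## 3. FRAMEWORK

In this section we state the problem and describe its cost functions. We begin with notation.

Let $T$ be a rooted tree with $n\ge2$ nodes. Node $v$ has a score $x(v)\in[0,1]$, a weight $w(v)>0$, and a penalty $\gamma_v\ge0$. The subtree $T_v$ rooted at $v$ has $n_v$ nodes and total weight $W_v$, and $W$ is the weight of $T$. Let $\kappa$ be the number of distinct penalties. Logarithms are binary, $z_+=\max\{z,0\}$, and $[\cdot]$ denotes an indicator. Arithmetic operations and comparisons on reals take unit time.

PROBLEM 1 (REGULARIZED TREE ISOTONIC REGRESSION). *Find $y:T\to[0,1]$, with $y(\mathrm{parent}(v))\le y(v)$ for every non-root $v$, that minimizes*
$$\gamma_{\mathrm{root}}+\sum_{v\ne\mathrm{root}}\gamma_v\,[\,y(v)>y(\mathrm{parent}(v))\,]+\sum_v w(v)\,|x(v)-y(v)|.$$

With unit weights and equal penalties, this is Problem 2 of [4] under the $L_1$ distance. The term $\gamma_{\mathrm{root}}$ is a constant, so we set it to zero. This raises $\kappa$ by at most one.

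Let $f_v(t)$ be the least cost of $T_v$ when $y(v)=t$, not counting $\gamma_v$. Let $g_v(t)$ be the least cost, counting $\gamma_v$ if it is incurred, when the parent of $v$ has score $t$. Then
$$f_v(t)=w(v)|x(v)-t|+\sum_{v'\in\mathrm{child}(v)}g_{v'}(t),\qquad g_v=J_{\gamma_v}f_v,$$
where
$$(J_\gamma f)(t)=\min\Big\{f(t),\ \gamma+\min_{t\le s\le1}f(s)\Big\}.$$
The optimal cost is $g_{\mathrm{root}}(0)$.

All our functions are continuous and piecewise linear. For $t\in(0,1)$, let $\Delta f(t)$ be the right slope of $f$ at $t$ minus its left slope. We call $t$ a *breakpoint* if $\Delta f(t)\neq0$, and write $C(f)$ for the number of breakpoints.

LEMMA 2. *Let $g=J_\gamma f$. On any closed interval where $f$ is concave, $g$ is the minimum of $f$ and a constant. Moreover, $\Delta g(t)\le\max\{0,\Delta f(t)\}$ for all $t$.*

PROOF. Let $h(t)=\min_{s\ge t}f(s)$. If $f$ is concave on $[\alpha,\beta]$, then $h(t)=\min\{f(t),h(\beta)\}$ there, so $g=\min\{f,\gamma+h(\beta)\}$.

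For the second claim, if $g(t)=f(t)$, then $g\le f$ gives $\Delta g(t)\le\Delta f(t)$. Otherwise $\gamma+h(t)<f(t)$. In that case $h$ is constant near $t$, and so is $g$. □

LEMMA 3. *The functions $f_v$ and $g_v$ are concave between consecutive points of $\{0,1\}\cup x(T_v)$, and have $O(n_v^2)$ breakpoints. If the weights are integers, then each of the two functions has integer slopes in $[-W_v,W_v]$ and satisfies $\sum_t|\Delta(t)|\le6W_v$. In particular, it has at most $6W_v$ breakpoints.*

PROOF. By Lemma 2 and induction, $\Delta f_v(t)$ and $\Delta g_v(t)$ are at most twice the weight of the nodes of $T_v$ with score $t$. This proves concavity. On each of the at most $n_v+1$ intervals, each node of $T_v$ takes the minimum of a concave function and a constant, which adds at most one piece. This gives the quadratic bound.

Each slope of $J_\gamma f$ is zero or a slope of $f$. By induction, the slopes lie in $[-W_v,W_v]$ and are integers if the weights are. The increases in slope total at most $2W_v$. The last slope is at least the first minus $2W_v$, so the decreases total at most $4W_v$. □

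Our framework has three steps.

**1. Decomposition.** Each internal node designates a child of largest $W_{v'}$ as *heavy*; its other children are *light*. The edges to heavy children partition $T$ into *heavy paths*.

**2. Smoothing along a path.** We process the heavy paths bottom-up. For each, we compute $g_v$ at its top node from the functions of the light children attached to the path.

**3. Reconstruction.** We revisit the paths top-down, starting with $t=0$ above the root. Given the score above a path, we recover optimal scores on it.

## 4. ISOTONIC SMOOTHING

In this section we solve the problem on a single path and then derive the main theorem.

A *chain* consists of functions $\varphi_1,\dots,\varphi_r$ on $[0,1]$ and penalties $\gamma_1,\dots,\gamma_r\ge0$. We call the indices *rows*. Define
$$G_0=0,\qquad G_i=J_{\gamma_i}(\varphi_i+G_{i-1}).$$
The task is to compute $G_r$. For a heavy path $v_1,\dots,v_r$, listed from the leaf upward, we let $\varphi_i(t)$ be $w(v_i)|x(v_i)-t|$ plus the functions $g_{v'}(t)$ of the light children of $v_i$. Then $G_i=g_{v_i}$.

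An *$(i,t)$-labeling* is a sequence $1\ge y_1\ge\dots\ge y_i\ge y_{i+1}=t$. Row $j$ *jumps* if $y_j>y_{j+1}$. The cost of the labeling is $\sum_{j\le i}\varphi_j(y_j)$ plus the penalties of the rows that jump. Thus $G_i(t)$ is the least cost of an $(i,t)$-labeling.

Let $S_i=\varphi_1+\dots+\varphi_i$ and $u_i=G_i-S_i$. The definition of $J$ gives $0=u_0\ge u_1\ge\dots\ge u_r$ and
$$u_b(t)\le u_{b-1}(s)+\gamma_b+S_b(s)-S_b(t)\qquad\text{for }s\ge t.\tag{1}$$

We describe the input by *anchors*. An anchor $a$ has a row, a position, and a coefficient $\delta(a)$.

- Row $i$ has an anchor at position $0$, whose coefficient is the initial slope of $\varphi_i$.
- Row $i$ has an anchor at each breakpoint $s$ of $\varphi_i$, with coefficient $\Delta\varphi_i(s)$.
- Row 1 also has a *terminal* anchor at position $1$, with coefficient $0$.

Hence
$$\varphi_i(t)=\varphi_i(0)+\sum_{\mathrm{row}(a)=i}\delta(a)\,(t-\mathrm{pos}(a))_+ .$$
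Let $k_i\ge1$ be the number of anchors in row $i$, and let $N=\sum_i k_i$. Put $U(a)=u_{\mathrm{row}(a)-1}(\mathrm{pos}(a))$. We first show that these $N$ numbers determine every $u_i$.

LEMMA 4. *If $u_i(t)<0$, then there are a row $b\le i$ and an anchor $a$, with $\mathrm{row}(a)\le b$ and $s=\mathrm{pos}(a)>t$, such that*
$$u_i(t)=U(a)+\gamma_b+S_b(s)-S_b(t).$$
*They can be chosen so that, if $a$ is a non-terminal anchor of row 1, then $S_b$ has a local minimum at $s$ and none of the rows $2,\dots,b$ has an anchor at $s$.*

PROOF. Take an optimal $(i,t)$-labeling with the fewest jumps. It has a jump, since $u_i(t)<0$. Let $b$ be the last row that jumps, let $s=y_b$, and let $j_0,\dots,b$ be all the rows with value $s$. A small change in their common value affects only the term $\Phi(s)=S_b(s)-S_{j_0-1}(s)$ of the cost.

Suppose none of these rows has an anchor at $s$. Then $s<1$, because $s=1$ forces $j_0=1$. So $\Phi$ is affine near $s$, and by optimality it is constant there. Raise $s$ until it reaches an anchor of these rows or, if $j_0>1$, the value $y_{j_0-1}$. The cost does not increase. Reaching $y_{j_0-1}$ would remove a jump, so an anchor is reached strictly earlier. We may therefore assume that one of the rows $j_0,\dots,b$ has an anchor at $s$. Let $a$ be the one with the largest row $j$.

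Rows $1,\dots,j-1$ cost at least $G_{j-1}(s)=U(a)+S_{j-1}(s)$. The remaining rows cost
$$S_b(s)-S_{j-1}(s)+\gamma_b+S_i(t)-S_b(t).$$
Adding these and subtracting $S_i(t)$ shows that $u_i(t)$ is at least the claimed value. The reverse inequality follows from (1), since $u_i\le u_b$ and $u_{b-1}(s)\le U(a)$.

Finally, if $j=1$ and $s<1$, then $\Phi=S_b$, and optimality makes $s$ a local minimum. The choice of $j$ excludes anchors at $s$ in rows $2,\dots,b$. □

Sort the anchors by position, breaking ties arbitrarily, as $a_1,\dots,a_N$. Write $s_k=\mathrm{pos}(a_k)$, so that $s_1=0$ and $s_N=1$. Halve this list recursively, and call the resulting sublists *blocks*. For a block $I$ and a row $b$, let $\sigma_b^I$ be the sum of $\delta(a)$ over the anchors that precede $I$ and have $\mathrm{row}(a)\le b$. Define
$$S_b^I(t)=\sigma_b^I\,t+\sum_{a\in I,\ \mathrm{row}(a)\le b}\delta(a)\,(t-\mathrm{pos}(a))_+ .$$
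Between the first and last positions of $I$, the difference $S_b-S_b^I$ is constant.

A row is *marked* in $I$ if it has an anchor in $I$. Let $i_1<\dots<i_p$ be the marked rows, and put $i_{p+1}=r+1$. The *$q$th run* consists of the rows $i_q,\dots,i_{q+1}-1$. For rows $b,b'$ in the same run, $S_{b'}^I(t)-S_b^I(t)=(\sigma_{b'}^I-\sigma_b^I)\,t$. Consequently, if $\gamma_{b'}\le\gamma_b$ and $\sigma_{b'}^I\le\sigma_b^I$, then
$$\gamma_{b'}+S_{b'}^I(s)-S_{b'}^I(t)\ \le\ \gamma_b+S_b^I(s)-S_b^I(t)\qquad\text{for }s\ge t.\tag{2}$$

This is the dominance rule, and it is where the order constraint $s\ge t$ helps us. For each run and each penalty value occurring in it, we keep one row with the least $\sigma_b^I$. These rows form the *candidate list* $B(I)$. Note that $|B(I)|\le\kappa p$.

Algorithm SOLVEBLOCK keeps an estimate $\hat U(a)$ for each anchor, initially $0$. It is first called on the list of all anchors.

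> **Algorithm** SOLVEBLOCK $(I)$
>
> If $I=\{a_k\}$, do the following and return. When $k<N$ and $s_k<s_{k+1}$, output on $[s_k,s_{k+1}]$ the minimum of $0$ and the functions $E_{I'}$ of all blocks $I'$ whose left half contains $a_k$.
>
> Otherwise, let $L$ and $R$ be the left and right halves of $I$, and let $\alpha$ and $\mu$ be their first positions.
>
> 1. Call SOLVEBLOCK$(R)$.
> 2. For each $b\in B(I)$, compute
> $$H_b=\min_{s\in\mathrm{pos}(R)}\big(V_b(s)+S_b^I(s)\big).$$
> Here $V_b(s)$ is the minimum of $0$ and all $\hat U(a)$ with $a\in R$, $\mathrm{pos}(a)=s$, and $\mathrm{row}(a)\le b$.
> 3. Let $e_b(t)=\gamma_b+H_b-S_b^I(t)$. Compute $E_I=\min_{b\in B(I)}e_b$ on $[\alpha,\mu]$. For each $a\in L$, replace $\hat U(a)$ by the minimum of itself and the values $e_b(\mathrm{pos}(a))$ with $b\in B(I)$ and $b<\mathrm{row}(a)$.
> 4. Call SOLVEBLOCK$(L)$.

LEMMA 5. *Algorithm* SOLVEBLOCK *ends with $\hat U=U$, and its output is $u_r$.*

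PROOF. We first show that no computed value is too small. Initially $\hat U\ge U$. As long as this holds, $V_b(s)\ge u_{b-1}(s)$, so (1) gives $e_b\ge u_b$ on $[\alpha,\mu]$. Since the $u_i$ decrease with $i$, step 3 preserves $\hat U\ge U$, and $E_I\ge u_r$.

The single-anchor calls occur in the order $a_N,\dots,a_1$. We show by induction in this order that, at the call on $a_k$, both $\hat U(a_k)$ and the output are correct. Let $(i,t)$ be either $(\mathrm{row}(a_k)-1,\,s_k)$, or $(r,t)$ with $s_k\le t<s_{k+1}$. If $u_i(t)=0$, there is nothing to prove.

Otherwise take $a$, $b$, and $s$ from Lemma 4. Since $s>t$, the anchor $a$ follows $a_k$ in the list. Let $I$ be the block with $a_k\in L$ and $a\in R$. By induction, $\hat U(a)=U(a)$ when step 2 is executed for $I$.

The row of $a$ is marked and at most $b$, so $b$ lies in a run. That run contains some $b'\in B(I)$ with $\gamma_{b'}\le\gamma_b$ and $\sigma_{b'}^I\le\sigma_b^I$. We have $\mathrm{row}(a)\le b'$, because $\mathrm{row}(a)$ is marked. We have $b'\le i$, because either $i=r$ or row $i+1$ is marked. By (2),
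$$e_{b'}(t)\le U(a)+\gamma_{b'}+S_{b'}^I(s)-S_{b'}^I(t)\le u_i(t).$$
So step 3 supplies the correct value. Continuity covers the endpoint $s_{k+1}$. □

To recover labelings, we attach to each estimate and each output piece a record $(b,s,a)$. Here $e_b$ supplied the value, $s$ attains $H_b$, and $a$ attains $V_b(s)$. We omit $a$ if $V_b(s)$ is the default $0$, and we omit the record if the value itself is the default $0$.

Given the record for $u_i(t)$, assign $t$ to rows $b+1,\dots,i$. If $a$ is omitted, assign $s$ to rows $1,\dots,b$. Otherwise assign $s$ to rows $\mathrm{row}(a),\dots,b$ and continue with the record of $\hat U(a)$. With no record, all remaining rows take the current value. By induction, the cost is at most $S_i(t)+u_i(t)$, so the labeling is optimal. This takes $O(r)$ time after a binary search for $t$.

We now turn to the cost of a call. Let $m=|I|$, let $m_q$ be the number of anchors of $I$ in row $i_q$, and define
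$$\Lambda(I)=\sum_{q=1}^p m_q\log\frac{2m}{m_q}\ \ge\ m.$$
The next lemma is proved in Section 5.

LEMMA 6. *If every run contains a candidate, then steps 2 and 3 take $O((\Lambda(I)+|B(I)|)\log N)$ time, and $E_I$ has $O(\Lambda(I)+|B(I)|)$ pieces.*

LEMMA 7. *Let $Z=\sum_I(\Lambda(I)+|B(I)|)$, summed over all blocks, and let $\Lambda=\sum_i k_i\log(2N/k_i)$. The chain is solved in $O(Z\log N)$ time, and $C(G_r)=O(Z)$. Moreover,*
$$\sum_I\Lambda(I)=O(\Lambda\log N),\qquad Z=O(\kappa\Lambda\log N)=O(\kappa N\log^2N).$$

PROOF. For the first block, all rows are marked and all $\sigma_b^I$ are zero. If $I'$ is a half of $I$, each run of $I'$ is a union of runs of $I$. Also, $\sigma_b^{I'}-\sigma_b^I$ is constant on each run of $I$, and these constants are prefix sums over the anchors of $L$ (or zero, if $I'=L$). Hence $B(I')$ can be selected from $B(I)$, together with its slopes, in $O((|I|+|B(I)|)\log N)$ time.

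No anchor lies strictly between $s_k$ and $s_{k+1}$. On this interval each $E_I$ is therefore concave, and equals the minimum of the lines supporting its pieces there. Over all intervals, $E_I$ contributes at most $|I|$ more lines than it has pieces, which makes $O(Z)$ lines in total. Sorting them by slope within each interval gives their lower envelopes in $O(Z\log N)$ time. We then add $S_r$ and merge collinear pieces to obtain $G_r$. With Lemma 6, this proves the first two claims.

The blocks at one depth, together with the single anchors reached earlier, partition the list. Suppose row $i$ has $k_i^I$ anchors in $I$. By concavity of the logarithm,
$$\sum_{I:\,k_i^I>0}k_i^I\log\frac{2|I|}{k_i^I}\le k_i\log\frac{2N}{k_i},$$
where the sum is over this partition. So each of the $O(\log N)$ depths contributes at most $\Lambda$ to $\sum_I\Lambda(I)$. Finally, $|B(I)|\le\kappa\Lambda(I)$ and $\Lambda\le N\log 2N$. □

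THEOREM 8. *With positive integer weights of sum $W$ and $\kappa$ distinct penalties, Problem 1 can be solved exactly in $O(\kappa W\log^3W)$ time and $O(\kappa W\log^2W)$ space. In particular, with unit weights and a uniform penalty, it can be solved in $O(n\log^3n)$ time and $O(n\log^2n)$ space.*

PROOF. We run the three steps of Section 3. Lemma 5 and the records give an optimal solution. It remains to bound the resources.

**Complexity.** Consider a heavy path $P$ whose top node has subtree weight $W_P$. Let $\omega_i$ be $w(v_i)$ plus the subtree weights of the light children of $v_i$, so that $\sum_i\omega_i=W_P$. Lemma 3 gives $k_i\le6\omega_i$ and $N\le6W_P$. The function $z\log(eA/z)$ is increasing on $(0,A]$. Taking $A=6W_P$, we get
$$\Lambda_P\le6\sum_i\omega_i\log\frac{eW_P}{\omega_i}.$$

Charge the $i$th term to the nodes counted in $\omega_i$, in proportion to their weights. Fix a node $v$, and let $P_1,\dots,P_d$ be the heavy paths met on the way from the root to $v$. Crossing a light edge at least halves the subtree weight, so $d\le1+\log W$. For $j<d$, the $\omega_i$ that counts $v$ on $P_j$ is at least $W_{P_{j+1}}$. On $P_d$ it is at least $1$. The charges to $v$ therefore telescope to at most
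$$6w(v)\,(\log W+d\log e).$$
Hence $\sum_P\Lambda_P=O(W\log W)$, and Lemma 7 bounds the time for all chains by $O(\kappa W\log^3W)$. Since $\sum_PW_P=O(W\log W)$, forming the functions $\varphi_i$ by sorting takes only $O(W\log^2W)$ time.

While a chain is being solved, the lists and envelopes occupy $O(Z)$ space. The temporary storage of one call is bounded by the time in Lemma 6. Both are $O(\kappa W\log^2W)$. Afterwards we keep only $G_r$ and the records, which take $O(W_P)$ space by Lemma 3. □

## 5. DETAILS OF THE ALGORITHM

In this section we prove Lemma 6. We fix a block $I$ and group its anchors by row.

### 5.1 Computing the values $H_b$

We keep a table $A(s)$, indexed by the distinct positions in $R$ and initially zero, and visit the runs in order. On entering run $q$, we make up to two updates for each anchor $a\in I$ of row $i_q$. The first adds $\delta(a)(s-\mathrm{pos}(a))_+$ to every entry. The second, made if $a\in R$, adjusts the entry at $\mathrm{pos}(a)$ by the change in $V_b$. After these updates, every candidate $b$ of the run satisfies
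$$H_b=\min_s\big(A(s)+\sigma_b^I s\big).$$

**Representation.** The positions are the leaves of a balanced binary tree, in increasing order. Each node carries an affine function of $s$, called its *tag*. The value $A(s)$ is the sum of the tags on the path from the root to $s$. For a node $z$, let $M_z(\sigma)$ be the minimum, over leaves $s$ below $z$, of $\sigma s$ plus the tags on the path from $z$ to $s$.

Let $z$ have left child $z'$ and right child $z''$. Every slope of $M_{z'}$ is smaller than every slope of $M_{z''}$. So $M_{z'}-M_{z''}$ is strictly decreasing and has a unique zero $\theta_z$. We store $\theta_z$ and the common value there. These depend only on tags strictly below $z$. A query descends from the root, adds the slope of each tag to $\sigma$, and compares the result with $\theta_z$. It finds $H_b$ and a minimizing position in $O(\log m)$ time.

**Recomputing a node.** Suppose the data below $z$ are correct. We find $\theta=\theta_z$ by walking down simultaneously from $z'$ and $z''$.

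Let $\Phi_1$ and $\Phi_2$ be $M_{z'}$ and $M_{z''}$ with the minima restricted to the leaves below the two current nodes. We maintain the invariant that these restrictions do not change the values at $\theta$. Subtract $\lambda\sigma$ from both functions, where $\lambda$ lies strictly between the positions below $z'$ and those below $z''$. Then $\Phi_1$ is decreasing, $\Phi_2$ is increasing, and they cross at $\theta$.

If both current nodes are internal, their stored data and the accumulated tags give the points $\tau_1,\tau_2$ at which the minimizing child switches, and the values $\Phi_1(\tau_1),\Phi_2(\tau_2)$. There are two cases.

- If $\Phi_1(\tau_1)\ge\Phi_2(\tau_2)$, then $\Phi_1\ge\Phi_2$ at $\min\{\tau_1,\tau_2\}$. Hence $\theta\ge\min\{\tau_1,\tau_2\}$.
- Otherwise $\Phi_1<\Phi_2$ at $\max\{\tau_1,\tau_2\}$. Hence $\theta<\max\{\tau_1,\tau_2\}$.

Either way we learn on which side of one switch point $\theta$ lies, and that walk moves to the corresponding child. If one current node is a leaf, its function is a line, and we evaluate it at the other switch point to decide the move. If both are leaves, we intersect two lines. Recomputing $z$ thus takes $O(\log m)$ time.

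**Updates.** An update adds an affine function to one leaf or to a suffix of the leaves. It changes tags only on one root-to-leaf path and at children of that path. Only the nodes on the path need recomputation.

A run causes at most $2m_q$ updates. Their paths contain $O(m_q)$ nodes down to depth $\log m_q$, and at most $2m_q$ nodes at each greater depth. This is $O(m_q\log(2m/m_q))$ nodes, which we recompute once, bottom-up. Including initialization and queries, step 2 takes $O((\Lambda(I)+|B(I)|)\log m)$ time.

### 5.2 Computing the envelopes

For run $q$, let $\beta_q\ge1$ be its number of candidates, and define
$$\ell_q(t)=\min_{b\in B(I)\text{ in run }q}\big(\gamma_b+H_b-\sigma_b^It\big),\qquad \psi_q(t)=\sum_{a\in I,\ \mathrm{row}(a)=i_q}\delta(a)(t-\mathrm{pos}(a))_+ .$$
The minimum of $e_b$ over the candidates of run $q$ is $\ell_q-\psi_1-\dots-\psi_q$. We compute all the $\ell_q$ by sorting lines, in $O(|B(I)|\log N)$ time.

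**A weighted tree.** We build a binary tree with leaves $1,\dots,p$ in order, in which leaf $q$ has depth $d_q\le\lceil\log(2m/m_q)\rceil$. To do so, place intervals of lengths $m_1,\dots,m_p$ consecutively in $[0,m)$. Halve $[0,m)$ recursively until each part contains at most one of their midpoints. Then discard empty parts and contract nodes with one child. The depth bound holds because midpoint $q$ is more than $m_q/2$ away from every other midpoint.

For a node $z$ with leaves $q_1,\dots,q_2$, define on $[\alpha,\mu]$
$$\Psi_z=\psi_{q_1}+\dots+\psi_{q_2},\qquad Y_z=\min_{q_1\le q\le q_2}\big(\ell_q-\psi_{q_1}-\dots-\psi_q\big).$$
If $z$ has left child $z'$ and right child $z''$, then
$$\Psi_z=\Psi_{z'}+\Psi_{z''},\qquad Y_z=\min\{Y_{z'},\ Y_{z''}-\Psi_{z'}\}.$$
We compute these functions bottom-up by linear merges. At the root, $Y_z=E_I$.

**Size of the envelopes.** Let $m_z=m_{q_1}+\dots+m_{q_2}$. The positions of these $m_z$ anchors cut $[\alpha,\mu]$ into at most $m_z+1$ cells. On each cell, $Y_z$ is a minimum of lines, one for each candidate. We store it cell by cell, labeling each piece with its candidate. Let $\nu_z$ be the number of its breakpoints in the interiors of cells. At leaf $q$ we have $\nu_z\le\beta_q$.

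At an internal node, both $Y_{z'}$ and $Y_{z''}-\Psi_{z'}$ are concave on each cell. The minimum of two concave functions with $c'$ and $c''$ breakpoints has at most $c'+c''+1$ breakpoints. Therefore
$$\nu_z\le\nu_{z'}+\nu_{z''}+m_z+1,\qquad\text{and so}\qquad \nu_z\le\sum_{q=q_1}^{q_2}(\beta_q+2m_qd_q).$$
The functions at any one depth thus have total size $O(|B(I)|+\Lambda(I))$, and there are $O(\log m)$ depths. This gives the required bounds on the size of $E_I$ and on the time to build it.

**Updating the estimates.** Let $a\in L$ have row $i_q$ and position $t$. The candidates $b<i_q$ are exactly those of runs $1,\dots,q-1$. These runs are covered by the left children $z_1,\dots,z_h$, listed from left to right, that hang off the path to leaf $q$. Here $h\le d_q$. The minimum needed in step 3 is
$$\min_{j\le h}\Big(Y_{z_j}(t)-\sum_{j'<j}\Psi_{z_{j'}}(t)\Big).$$
Binary searches find it, along with its candidate, in $O((1+d_q)\log N)$ time. The total over all anchors is $O(\Lambda(I)\log N)$. This completes the proof of Lemma 6. □

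## 6. EXTENSIONS

Theorem 8 slows down when there are many distinct penalties, and it requires integer weights. We treat these two limitations separately.

### 6.1 Arbitrary penalties

We will cut each heavy path into short batches. The first row of a batch absorbs everything below it, so it may have many anchors. The next lemma shows that these anchors are cheap to handle.

LEMMA 9. *Consider a chain with integer slopes and arbitrary penalties. Suppose $N'$ of its $N$ anchors lie outside row 1, and let $D=\sum_{\mathrm{row}(a)=1}|\delta(a)|$. The chain can be solved in $O((N+D+(N'+1)^2)\log^2N)$ time.*

PROOF. We change only the candidate lists. Call a block *pure* if it consists of non-terminal anchors of row 1. For a block that is not pure, we keep every row of every run.

A pure block $I$ has a single run, containing all rows. Let $D(I)=\sum_{a\in I}|\delta(a)|$. For each integer $\sigma$ with $|\sigma|\le D(I)$, we keep one row of least penalty among those with $\sigma_b^I=\sigma$, if there are any. If no row is kept, we skip steps 2 and 3 and take $E_I=+\infty$.

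To carry over the proof of Lemma 5, we need only find the row $b'$ when $I$ is pure. In that case $a$ is a non-terminal anchor of row 1. By Lemma 4, it is the only anchor at $s$ in rows $1,\dots,b$. So the left slope of $S_b$ at $s$ is $\sigma_b^I$ plus the coefficients of the anchors of $I$ that precede $a$. The right slope is the left slope plus $\delta(a)$. Since $s$ is a local minimum, the left slope is nonpositive and the right slope is nonnegative. Hence $|\sigma_b^I|\le D(I)$, and $B(I)$ contains a row with the same slope and no larger penalty.

The list of a half $I'$ can still be selected from that of $I$. This is immediate if $I$ is not pure. If $I$ is pure, then $\sigma_b^{I'}-\sigma_b^I$ is the same for all rows, and its absolute value is at most $D(I)-D(I')$. So every slope admissible for $I'$ comes from a slope admissible for $I$. The $O(Z\log N)$ bound of Lemma 7 therefore still holds.

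At each depth, at most $N'+1$ blocks are not pure, and each has at most $r\le N'+1$ candidates. The pure blocks at that depth have at most $2D+N$ candidates in total. Also,
$$\Lambda\le k_1\log(2N/k_1)+N'\log2N=O(N+N'^2).$$
Thus $Z=O((N+D+(N'+1)^2)\log N)$. □

THEOREM 10. *With positive integer weights of sum $W$ and arbitrary penalties, Problem 1 can be solved exactly in $O(W^{3/2}\log^2W)$ time.*

PROOF. Scan a heavy path $P$ upward. Add each row to the current batch, unless the rows of the batch after its first would then have more than $\sqrt{W_P}$ anchors. In that case, start a new batch with this row. The non-first rows of a batch and the first row of the next together have more than $\sqrt{W_P}$ anchors. Since $\sum_ik_i\le6W_P$, there are $O(\sqrt{W_P})$ batches.

We solve the batches in order, each as a chain. For a batch starting at $v_i$, the first function is $\varphi_i+G_{i-1}=f_{v_i}$, where $G_{i-1}$ comes from the previous batch. By Lemma 3, this chain has $N,D=O(W_P)$, and by construction $N'\le\sqrt{W_P}$. Lemma 9 solves it in $O(W_P\log^2W)$ time. Reconstruction visits the batches in reverse order.

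The paths lying below exactly $j$ light edges have disjoint subtrees, each of weight at most $W/2^j$. Hence $\sum_PW_P^{3/2}\le\sum_jW\sqrt{W/2^j}=O(W^{3/2})$. □

### 6.2 Real weights

Lemma 7 does not require integer slopes, so for real weights we need only a substitute for the linear bound of Lemma 3. Applying the size bound of Lemma 7 directly would lose a factor at every level of heavy paths. Instead, we show that the breakpoints inherited from large subtrees are counted only once.

LEMMA 11. *For positive real weights and $\kappa$ distinct penalties, every node $v$ satisfies*
$$C(g_v)\le n_v\,2^{O(\sqrt{\log n\,\log(2\kappa\log n)})}.$$

PROOF. We show that there is $K\ge1$ with $K=O(\kappa\log^2n)$ such that, for all integers $\rho\ge2$ and $d\ge0$,
$$n_v\le\rho^d\quad\Longrightarrow\quad C(g_v)\le\rho\,(3K)^d\,n_v.\tag{3}$$
The lemma follows by taking $\log\rho=\lceil\sqrt{\log n\,\log3K}\,\rceil$ and $d=\lceil\log n/\log\rho\rceil$, since $\log 3K=O(\log n)$.

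We use induction on $d$. If $d=0$, then $v$ is a leaf and $C(g_v)\le2$. For $d\ge1$, call a node of $T_v$ *large* if its subtree has more than $\rho^{d-1}$ nodes, and *small* otherwise. We may assume that $v$ is large. The large nodes form a tree with fewer than $\rho$ leaves. Partition it into fewer than $2\rho$ paths, by starting a path at each node that does not have exactly one large child, and extending it upward through nodes that do.

Let $X=\{0,1\}\cup x(T_v)$, and call the intervals between consecutive points of $X$ *cells*. View one of the paths, $Q$, as a chain. Its function $\varphi_1$ is $f$ at the bottom node. Each later $\varphi_i$ is the node's own loss plus the functions $g$ of its small children. By Lemma 3, every $\varphi_i$ is concave on every cell. Let $M_Q$ be $n_v$ plus the sum of $C(g_{v'})$ over the small children $v'$ of all nodes of $Q$.

On each cell, replace $\varphi_1$ by the minimum of the lines supporting its first and last pieces in that cell. The resulting function $\tilde\varphi_1$ is at least $\varphi_1$, agrees with it on $X$, and is concave on each cell. The modified chain has $O(M_Q)$ anchors, and $M_Q$ is polynomial in $n$ by Lemma 3. By Lemma 7, its output $\tilde G_r$ has $O(\kappa M_Q\log^2n)$ breakpoints. We claim that
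$$G_r=\min\{S_r,\tilde G_r\},\tag{4}$$
where $G_r$ and $S_r$ belong to the original chain.

Clearly $G_r$ is at most both terms. For the converse, take an optimal $(r,t)$-labeling with the fewest jumps. If it has none, its cost is $S_r(t)$. Otherwise let $b$ be the first row that jumps, so that rows $1,\dots,b$ share a value $s>y_{b+1}$. If $s\notin X$, intersect its cell with $[y_{b+1},1]$. Since $S_b$ is concave on this interval, we can move $s$ to one of its endpoints without raising the cost. That endpoint is not $y_{b+1}$, as this would remove a jump, so it lies in $X$. Once $s\in X$, the labeling has the same cost in both chains. This proves (4).

Both terms in (4) are concave on each cell, the second by Lemma 2. Hence
$$C(G_r)\le C(S_r)+C(\tilde G_r)+2(n_v+1).$$
Every breakpoint of $S_r$ is counted by $M_Q$ or comes from a large child of the bottom node of $Q$. So for a suitable $K=O(\kappa\log^2n)$,
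$$C(g_{\mathrm{top}(Q)})\le KM_Q+\sum_{v'\text{ large child of }\mathrm{bottom}(Q)}C(g_{v'}).$$

Each large child in this sum is the top of another path. Unrolling gives $C(g_v)\le K\sum_QM_Q$. The small children of large nodes have disjoint subtrees, so the induction hypothesis yields
$$C(g_v)\le K\big(2\rho\,n_v+\rho(3K)^{d-1}n_v\big)\le\rho(3K)^dn_v .$$
This proves (3). □

THEOREM 12. *With positive real weights and $\kappa$ distinct penalties, Problem 1 can be solved exactly in time*
$$n\,2^{O(\sqrt{\log n\,\log(2\kappa\log n)})}.$$
*This is $n^{1+o(1)}$ for a uniform penalty, and more generally whenever $\kappa=n^{o(1)}$.*

PROOF. Choose heavy children by $n_v$ instead of $W_v$, and let $\Gamma\ge1$ be the factor in Lemma 11. A heavy path with top node $v$ has $N=O(\Gamma n_v)$ anchors, and $\log N=O(\log n)$. By Lemma 7 it takes $O(\kappa\Gamma n_v\log^3n)$ time. The sizes $n_v$ of the top nodes sum to $O(n\log n)$. Since $\kappa\le n$, the extra factor $\kappa\log^4n$ is absorbed into the exponent. □

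## 7. CONCLUSIONS

We showed that regularized $L_1$ isotonic regression on a tree, with unit weights and a uniform penalty, can be solved exactly in $O(n\log^3n)$ time. The algorithm evaluates intermediate cost functions only at anchors, and considers one jump per run of rows. It remains subquadratic if either the penalties or the weights are made arbitrary. We have not implemented it. We leave open whether the logarithmic factors can be reduced, and whether real weights with a uniform penalty admit $n\log^{O(1)}n$ time.
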